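# Exact Convex Duality for Robust Simulation with Repeated Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust simulation evaluates the worst-case performance of a stochastic system when its input distribution varies in an ambiguity set. For sets defined by likelihood-ratio bands and ϕ-divergences, Hu and Hong reduced this problem to a convex program, provided that each run uses one random input. With $T\ge2$ independent inputs from the same uncertain distribution, the problem is nonconvex. We prove that for every fixed $T$, every such ambiguity set and every bounded measurable output, the worst-case expectation is the limit of a sequence of convex upper bounds. When the ambiguity set has finite Kullback–Leibler radius $K$, an explicit recursion of $n\ge4(T-1)$ steps gives an upper bound with error at most $8(T-1)\sqrt{K/n}$ for outputs in $[0,1]$. For Kullback–Leibler balls around an atomless distribution, this is the exact order of the worst-case gap, up to the trivial bound of one. For atomless nominal distributions, we also determine for which ambiguity sets the recursion converges to the correct value.

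## 1 Introduction

A simulation model turns random inputs into an output, and its conclusions depend on the distribution chosen for those inputs. Robust simulation (RS) accounts for errors in this choice by reporting the worst performance over a set of plausible distributions.

Hu and Hong (2015) studied RS when the likelihood ratio (LR) to a nominal distribution satisfies a band constraint and finitely many ϕ-divergence constraints. Their main result, Theorem 2 of their paper, expresses the worst-case expectation as a convex minimization under the nominal distribution. It builds on Ben-Tal and Teboulle (2007) and Ben-Tal et al. (2013). The result covers *static* models, which draw one input per run. A queueing or inventory model is *dynamic*: it draws many independent inputs from one distribution. The objective is then a polynomial in the LR, and the convex duality argument no longer applies. Hu and Hong identify this as the major limitation of their approach and leave the extension open.

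Several approaches to the dynamic problem exist. Lam (2016) expands the worst-case value as the radius of a Kullback–Leibler (KL) ball tends to zero. Ghosh and Lam (2019) develop a stochastic Frank–Wolfe method, which does not certify global optimality. The closest work is Kharitenko et al. (2025). For Wasserstein balls, they obtain convex upper bounds by adding inputs and symmetrizing the output, and they prove that the gap vanishes for concave outputs. We borrow this lifting and symmetrization.

A second line of work derives convex hierarchies from constrained de Finetti theorems (Brandão and Harrow 2017, Berta et al. 2022, Zeiss et al. 2026, Plávala 2026). These hierarchies concern finite-dimensional state spaces. The underlying information-theoretic argument extends to general spaces when mutual information is controlled (Berta et al. 2024). Such control is unavailable for several standard ambiguity sets, including variation, Hellinger and Burg balls.

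In this paper we extend the theorem of Hu and Hong to dynamic models with a fixed number $T$ of inputs. There are three results.

1. For **every** ambiguity set in their class and every bounded measurable output, a sequence of convex dual programs has no gap in the limit (Theorem 1). No concavity, continuity, finite support or entropy bound is assumed. For $T=1$, the first program is theirs.
2. Applying their static formula $n$ times to a symmetrized output gives an explicit dual solution. If the KL radius $K$ is finite, $n\ge4(T-1)$ and the output lies in $[0,1]$, its error is at most $8(T-1)\sqrt{K/n}$, whatever the input dimension (Theorem 2).
3. For KL balls around an atomless distribution, no solution of the same dual has a smaller worst-case order of error. For atomless nominal distributions, we also characterize when the recursion is exact in the limit (Theorem 3).

Our programs are dual to an infinite-dimensional hierarchy of de Finetti type. Two points require new arguments. Theorem 1 must handle mass that concentrates on arbitrarily small sets. Theorem 2 must handle inputs that are constrained only given their past, so that conditioning on a random subsample destroys the constraint.

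The second point is related to laws of large numbers under sublinear expectations, for which Fang et al. (2019) give rates for functions of finite-dimensional sample means. It is also related to Blanc and Valiant (2024), who show that subsampling removes the advantage of an adversary who corrupts a sample after seeing it. Their adversary differs from the one that arises here.

Section 2 formulates the problem. Section 3 treats expectations, and Section 4 treats probabilities and value-at-risk (VaR). Section 5 concludes. The longer proofs are in the Appendix.

## 2 Robust Simulation Formulation

### 2.1 The Ambiguity Set

Let $P_0$ be a distribution on a Borel subset $\Xi$ of a Euclidean space. We identify a distribution on $\Xi^j$ with its density with respect to $P_0^j$. The ambiguity set is

$$
\mathbb L=\{L:\ a\le L\le b,\ \ \mathrm E_{P_0}[L]=1,\ \ \mathrm E_{P_0}[\phi_i(L)]\le\eta_i,\ i=1,\dots,m\}. \tag{1}
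$$

Here $0\le a<1<b\le\infty$ and $\eta_i>0$. Each $\phi_i$ is finite and convex on $(0,\infty)$, with $\phi_i(1)=0$ and $\phi_i(0)=\phi_i(0+)$. Adding a multiple of $t-1$ to $\phi_i(t)$ does not change $\mathbb L$, so we take $\phi_i\ge0$.

We measure the size of $\mathbb L$ by

$$
K=\sup_{L\in\mathbb L}\mathrm E_{P_0}[L\log L],\qquad
\tau(M)=\sup_{L\in\mathbb L}\mathrm E_{P_0}[(L-M)^+]\quad(M>1).
$$

We always have $K\le\log b$. A KL constraint of radius $\eta$ gives $K\le\eta$, and a $\chi^2$ constraint gives $K\le\log(1+\eta)$. Some results use the following condition.

**Condition (S).** Either $b<\infty$, or $\phi_i(t)/t\to\infty$ as $t\to\infty$ for some $i$.

Clearly $\tau(M)=0$ for $M\ge b$. Convexity gives $\tau(M)\le\eta_i(M-1)/\phi_i(M)$ for each $i$. Thus (S) implies $\tau(M)\to0$ as $M\to\infty$, uniformly in $P_0$. The condition fails for variation, Hellinger, Burg and Neyman $\chi^2$ balls with $b=\infty$.

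### 2.2 Static and Dynamic Problems

For a Borel function $f$ on $\Xi$, let $R(f)=\sup_{L\in\mathbb L}\mathrm E_{P_0}[fL]$. For $\lambda\in\Re$ and $\alpha\in\Re^m_+$, define

$$
\Psi(s,\alpha)=\sup_{a<t<b}\Big\{st-\sum_{i=1}^m\alpha_i\phi_i(t)\Big\},\qquad
\Lambda(f;\lambda,\alpha)=\mathrm E_{P_0}[\Psi(f+\lambda,\alpha)]+\sum_{i=1}^m\alpha_i\eta_i-\lambda .
$$

The functional $\Lambda$ is jointly convex. We use Theorem 2 of Hu and Hong (2015) in the following form: if $R(|f|)<\infty$, then

$$
R(f)=\min_{\lambda\in\Re,\ \alpha\ge0}\Lambda(f;\lambda,\alpha). \tag{2}
$$

A dynamic model has a Borel output $H:\Xi^T\to\Re$. Its RS problem is

$$
V=\sup_{L\in\mathbb L}F(L),\qquad
F(L)=\mathrm E_{P_0^T}\Big[H(\xi_1,\dots,\xi_T)\prod_{t=1}^TL(\xi_t)\Big]. \tag{3}
$$

We write $\operatorname{osc}(H)=\sup H-\inf H$.

## 3 Expectation Performance Measure

For a function $G$ on $\Xi^n$, let $S_nG$ be its average over all permutations of the arguments. For $n\ge T$, view $H$ as a function of the first $T$ of $n$ arguments, and put $U_n=S_nH$. Thus $U_n$ is the average output over all ordered selections of $T$ distinct members of a pool of $n$ inputs.

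Let $D_n$ be the infimum in the convex program

$$
\begin{aligned}
\text{minimize}\quad&v\\
\text{subject to}\quad&S_nG=U_n,\\
&\Lambda\big(G(y,\cdot);\lambda(y),\alpha(y)\big)\le v\quad\text{for }P_0^{n-1}\text{-a.e. }y .
\end{aligned} \tag{4}
$$

The variables are $v\in\Re$, a bounded Borel function $G$ on $\Xi^n$, and Borel multipliers $\lambda:\Xi^{n-1}\to\Re$ and $\alpha:\Xi^{n-1}\to\Re^m_+$. As in (2), the LR has disappeared and only $P_0$ is used. When $T=n=1$, the first constraint forces $G=H$, and (4) is exactly (2).

**Theorem 1.** *Fix $T\ge1$ and the parameters $a,b,\phi_i,\eta_i$ in (1). There are numbers $\varepsilon_n\to0$, depending only on these data, such that for every $P_0$, every bounded Borel $H$ and every $n\ge T$,*

$$
V\le D_n\le V+\varepsilon_n\operatorname{osc}(H).
$$

*In particular, $V=\inf_nD_n=\lim_nD_n$. For $T=1$ one may take $\varepsilon_n=0$.*

Every feasible point of (4) therefore certifies an upper bound on the global value of (3). Conversely, every number above $V$ has such a certificate for some $n$.

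**Remark 1.** The first constraint may be relaxed to $S_nG\ge U_n$ without changing the value, since one can subtract $S_nG-U_n$ from $G$. If $H$ depends convexly on a decision, the relaxed program is jointly convex in that decision and the dual variables. For uniformly bounded outputs, the error bound is uniform over decisions.

### 3.1 Solution by Recursion

A feasible point of (4) can be found by solving only static problems. Put $G_n=U_n$, and for $j=n,\dots,1$ define

$$
G_{j-1}(x_1,\dots,x_{j-1})=\min_{\lambda\in\Re,\ \alpha\ge0}
\Lambda\big(G_j(x_1,\dots,x_{j-1},\cdot);\lambda,\alpha\big). \tag{5}
$$

Let $W_n=G_0$. Each minimization has $m+1$ variables. For $T=1$, the function $U_n$ is a sample mean and $W_n=V$ for all $n$.

Recursions of this form are standard in robust dynamic programming (Iyengar 2005). They allow the distribution to change after each observation, which is conservative for (3). The next theorem shows that, under (S), starting from $U_n$ removes this conservatism in the limit.

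**Theorem 2.** *Let $H$ be bounded and Borel, $T\ge2$ and $n\ge4(T-1)$. Then $V\le D_n\le W_n$. If $K<\infty$, then*

$$
W_n-V\le8(T-1)\sqrt{K/n}\ \operatorname{osc}(H). \tag{6}
$$

*For any $K\le\infty$ and any $M>1$,*

$$
W_n-V\le\Big[T\tau(M)+8(T-1)\sqrt{(\log M)/n}\Big]\operatorname{osc}(H). \tag{7}
$$

*Hence $W_n\to V$ under Condition (S).*

**Example 3.1.** Let $\mathbb L$ contain all distributions on $\{0,1\}$, and let $H=\mathbb 1\{x_1\ne x_2\}$. Then $V=1/2$, whereas the recursion applied directly to $H$ returns $1$. For even $n$, we have $W_n=\max U_n=n/(2(n-1))$, which tends to $1/2$.

The recursion also handles unbounded outputs under a tail condition.

**Corollary 1.** *Assume (S). Suppose $|H(x)|\le\prod_{t=1}^Th(x_t)$ for a finite Borel function $h\ge1$ with $R(h\mathbb 1\{h>M\})\to0$ as $M\to\infty$. Then $V$ is finite, $W_n\ge V$, and $W_n\to V$.*

For example, consider an initially empty first-come-first-served queue with one server, scheduled arrivals and service times $\xi_t$. The waiting time of customer $T+1$ is at most $\prod_{t\le T}(1+\xi_t)$. By the Cauchy–Schwarz inequality, Corollary 1 applies to every $\chi^2$ ball whenever $\mathrm E_{P_0}[\xi^2]<\infty$.

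### 3.2 Sharpness

**Theorem 3.** *Let $P_0$ be atomless.*

*(i) Let $\mathbb L$ be the KL ball of radius $\eta$, and let $n\ge T\ge2$. There is a Borel $H:\Xi^T\to[0,1]$ with*

$$
D_n-V\ge\tfrac17\min\big\{1,(T-1)\sqrt{\eta/n}\big\}.
$$

*(ii) Suppose (S) fails and $\mathbb L$ is not the set of all densities. There is an indicator function $H$ on $\Xi^2$ with $\inf_nW_n>V$.*

For these KL balls and $n\ge4(T-1)$, part (i) and (6) determine the worst-case gap up to an absolute constant, jointly in $T$, $\eta$ and $n$. The recursion therefore has the same worst-case order of error as the best solution of (4).

Part (ii) shows that, apart from the unconstrained set, (S) is necessary and sufficient for the recursion to be exact in the limit for all bounded outputs. Program (4) remains exact in the limit when (S) fails.

## 4 Probability and Value-at-Risk Performance Measures

Theorem 1 needs no continuity, so it applies directly to the indicator of any Borel event involving the $T$ inputs. Its uniformity also gives bounds on VaR.

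Let $H$ be any real-valued Borel loss. Let $V_u(\beta)$ be the supremum over $\mathbb L$ of its $(1-\beta)$-quantile. Write $V[z]$ and $D_n[z]$ for the values of (3) and (4) with output $\mathbb 1\{H>z\}$.

**Corollary 2.** *For every set (1) and every $\beta$ with $\varepsilon_n<\beta<1$,*

$$
V_u(\beta)\le\inf\{z:D_n[z]\le\beta\}\le V_u(\beta-\varepsilon_n).
$$

*Proof.* A $(1-\beta)$-quantile is at most $z$ exactly when the probability of exceeding $z$ is at most $\beta$. Hence $V_u(\beta)=\inf\{z:V[z]\le\beta\}$. Now use $V[z]\le D_n[z]\le V[z]+\varepsilon_n$. □

## 5 Conclusions

For bounded outputs and a fixed number of inputs, dynamic RS has an asymptotically exact convex dual over every band and ϕ-divergence ambiguity set. Under Condition (S), the static formula alone suffices when it is applied recursively to a symmetrized output.

These are duality results, and they do not give a polynomial-time algorithm. The variables of (4) and (5) are functions of up to $n$ inputs, and we have not analyzed the Monte Carlo error in evaluating them. That error, random run lengths and steady-state measures remain to be studied.

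## A Appendix

### A.1 Preliminaries

Except in A.4, we rescale so that $0\le H\le1$. We write $\|\cdot\|$ for the $L^1$ norm, $\mathrm{KL}$ for relative entropy and $I$ for mutual information.

By Jensen's inequality, $\mathbb L$ is closed under mixtures. For bounded $f$, the supremum defining $R(f)$ may be taken over a fixed countable $L^1$-dense subset of $\mathbb L$. Thus applying $R$ to one argument preserves measurability, and near-maximizers can be chosen measurably.

By (2) and the Jankov–von Neumann selection theorem,

$$
D_n=\inf\{\bar R(G):S_nG=U_n\},\qquad \bar R(G)=\operatorname*{ess\,sup}_yR(G(y,\cdot)).
$$

Let $\mathbb Q$ be the convex set of densities on $\Xi^n$ whose last coordinate, given the others, has its conditional density in $\mathbb L$. Then $\bar R(G)=\sup_{q\in\mathbb Q}\int Gq$.

Call $X_1,\dots,X_n$ *admissible* if the conditional density $L_j$ of $X_j$ given $X_1,\dots,X_{j-1}$ lies in $\mathbb L$ for every $j$. Backward induction in (5) gives

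$$
W_n=\sup\{\mathrm E[U_n(X)]:X\text{ admissible}\}. \tag{8}
$$

**Lemma 1.** *If $q\in\mathbb Q$ is symmetric, then $\int Hq\le D_n$. Moreover, $V\le D_n\le W_n$.*

*Proof.* If $S_nG=U_n$, symmetry gives $\int Hq=\int U_nq=\int Gq\le\bar R(G)$. Taking $q=L^{\otimes n}$ yields $V\le D_n$.

For the last inequality, let $\Delta_j=G_j-G_{j-1}$, so that $R(\Delta_j(x_1,\dots,x_{j-1},\cdot))=0$. Put

$$
G(x)=W_n+\sum_{j=1}^n\Delta_j(x_1,\dots,x_{j-1},x_n).
$$

Each summand is $\Delta_j$ with its arguments relabeled, so $S_nG=S_nU_n=U_n$. Subadditivity of $R$ gives $\bar R(G)\le W_n$. □

**Lemma 2.** *For $L\in\mathbb L$ and $M>1$, there is $L^M\in\mathbb L$, depending measurably on $L$, with $L^M\le M$ and $\frac12\|L-L^M\|\le\tau(M)$.*

*Proof.* If $M\ge b$, take $L^M=L$. Otherwise put $\delta=\mathrm E_{P_0}[(L-M)^+]$ and

$$
L^M=\min(L,M)+\frac{\delta\,(M-L)^+}{M-1+\delta}.
$$

This function has mean one, lies pointwise between $L$ and $M$, and satisfies $\|L-L^M\|=2\delta$. If $g$ is a subgradient of $\phi_i$ at $M$, the convex function $\phi_i(t)-gt$ is minimized at $M$. Hence $\phi_i(L^M)-gL^M\le\phi_i(L)-gL$. Taking expectations shows that $L^M\in\mathbb L$. □

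### A.2 Proof of Theorem 2

Assume $K<\infty$, put $u=T-1$, and fix an admissible $X$.

**Step 1: interpolation.** Given $X$, draw $X'_1,\dots,X'_n$ independently with densities $L_1,\dots,L_n$. This is the decoupled tangent sequence of de la Peña and Giné (1999). Independently, draw i.i.d. Bernoulli$(s)$ variables $B_1,\dots,B_n$ and a uniform permutation $\sigma$. Define

$$
Y_t=\begin{cases}X_{\sigma(t)},&B_{\sigma(t)}=1,\\X'_{\sigma(t)},&B_{\sigma(t)}=0,\end{cases}
\qquad \zeta_t=B_{\sigma(t)}-s .
$$

The pairs $(Y_t,\zeta_t)$ are exchangeable. Each $\zeta_t$ has mean zero and is independent of $(Y_{t'})_{t'\ne t}$. Write $Y_{\le k}=(Y_1,\dots,Y_k)$, and put

$$
f(s)=\mathrm E[H(Y_{\le T})],\quad
w_k=\mathrm E\big[\mathrm E[\zeta_1\mid Y_{\le k}]^2\big],\quad
\Gamma_k=\mathrm E\big[\mathrm E[\zeta_1+\dots+\zeta_k\mid Y_{\le k}]^2\big].
$$

Then $f$ is a polynomial and $f(1)=\mathrm E[U_n(X)]$. For $0<s<1$, differentiating the Bernoulli weights gives

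$$
|f'(s)|=\frac{\big|\mathrm E[(H(Y_{\le T})-\frac12)\sum_{t\le T}\zeta_t]\big|}{s(1-s)}\le\frac{\sqrt{\Gamma_T}}{2s(1-s)}. \tag{9}
$$

**Step 2: one coordinate.** We show that

$$
w_k\le s(1-s)\frac{(k-1)K}{n-k+1}. \tag{10}
$$

Let $\rho_1$ and $\rho_0$ be the laws of $Y_{\le k}$ given $B_{\sigma(1)}=1$ and $B_{\sigma(1)}=0$. Condition on $\sigma(2),\dots,\sigma(k)$ and on the Bernoulli variables at these indices, and call this index set $J$. Then $(Y_2,\dots,Y_k)$ is a rearrangement of $Z=(Z_i)_{i\in J}$, where each $Z_i$ is a specified one of $X_i,X'_i$.

Let $\mathcal F_j$ be generated by $(X_i,X'_i)_{i\le j}$, and let $Z^{>j}=(Z_i)_{i\in J,\,i>j}$. Let $\Phi_j$ be the expected relative entropy of the law of $Z^{>j}$ given $\mathcal F_j$, with respect to the corresponding power of $P_0$. Thus $\Phi_n=0$ and $\Phi_0\ge0$.

For $j\in J$, the variable $Z_j$ has density $L_j$ given $\mathcal F_{j-1}$. The chain rule and convexity give $\Phi_{j-1}\le K+\Phi_j$. For $j\notin J$, convexity gives $\Phi_{j-1}\le\Phi_j$. All $\Phi_j$ are therefore finite, and for $j\notin J$,

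$$
\Phi_j-\Phi_{j-1}=I\big((X_j,X'_j);Z^{>j}\mid\mathcal F_{j-1}\big)\ge I(X_j;Z\mid\mathcal F_{j-1}).
$$

Summing the increments yields

$$
\sum_{j\notin J}I(X_j;Z\mid\mathcal F_{j-1})\le(k-1)K.
$$

For $j\notin J$, given $\mathcal F_{j-1}$, the variable $X'_j$ is independent of $Z$ and has the same law as $X_j$. So the $j$th term above is at least the relative entropy of the law of $(X_j,Z)$ with respect to that of $(X'_j,Z)$. Since $\sigma(1)$ is uniform outside $J$, joint convexity gives

$$
\mathrm{KL}(\rho_1\|\rho_0)\le\frac{(k-1)K}{n-k+1}.
$$

Put $\rho_s=s\rho_1+(1-s)\rho_0$. By Cauchy–Schwarz, $(\sqrt{\rho_1}+\sqrt{\rho_0})^2\le\rho_s/(s(1-s))$. Bayes' formula now gives

$$
w_k=s^2(1-s)^2\!\int\frac{(\rho_1-\rho_0)^2}{\rho_s}
\le s(1-s)\!\int(\sqrt{\rho_1}-\sqrt{\rho_0})^2
\le s(1-s)\,\mathrm{KL}(\rho_1\|\rho_0).
$$

This proves (10).

**Step 3: cancellation between coordinates.** The bound $\Gamma_T\le T^2w_T$ would lose a factor $\sqrt T$ in (6), so we estimate the cross terms. For $2\le k\le n$, let

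$$
A_t=\mathrm E[\zeta_t\mid Y_{\le k}]\quad(t=1,2),\qquad
C_t=\mathrm E[\zeta_t\mid Y_t,Y_3,\dots,Y_k]\quad(t=1,2,k+1,\dots,n).
$$

The $n-k+2$ variables $C_t$ are exchangeable with second moment $w_{k-1}$. Expanding $\mathrm E[(\sum_tC_t)^2]\ge0$ gives $\mathrm E[C_1C_2]\ge-w_{k-1}/(n-k+1)$.

Since $C_2$ is a function of $Y_2,\dots,Y_k$, we have $\mathrm E[A_1C_2]=\mathrm E[\zeta_1C_2]=0$. Likewise $\mathrm E[A_2C_1]=0$. The tower property gives $\mathrm E[(A_t-C_t)^2]=w_k-w_{k-1}$ for $t=1,2$. Therefore

$$
\mathrm E[A_1A_2]=\mathrm E[(A_1-C_1)(A_2-C_2)]-\mathrm E[C_1C_2]
\le w_k-w_{k-1}+\frac{w_{k-1}}{n-k+1}.
$$

By exchangeability, $\Gamma_k=kw_k+k(k-1)\mathrm E[A_1A_2]$. Also, $\Gamma_k$ is nondecreasing in $k$, by Jensen's inequality and $\mathrm E[\zeta_k\mid Y_{\le k-1}]=0$. For $k\ge T$ we obtain

$$
\frac{\Gamma_T}{k(k-1)}\le\frac{w_k}{k-1}+(w_k-w_{k-1})+\frac{w_{k-1}}{n-k+1}. \tag{11}
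$$

Put $\theta=2s(1-s)K/n$. For $k\le2u$ we have $n-k+1>n/2\ge2u$, so (10) gives $w_k\le(k-1)\theta$. Sum (11) over $k=u+1,\dots,2u$. The middle terms telescope, and

$$
\frac{\Gamma_T}{2u}\le u\theta+2u\theta+u\theta .
$$

Thus $\Gamma_T\le16u^2s(1-s)K/n$. Since $\int_0^1(s(1-s))^{-1/2}ds=\pi$, inequality (9) yields

$$
f(1)-f(0)\le2\pi u\sqrt{K/n}. \tag{12}
$$

**Step 4: the endpoint $s=0$.** This step is the known information-theoretic de Finetti argument (Brandão and Harrow 2017, Berta et al. 2024). Let $\ell_j$ be the density of $Y_{j+1}$ given $Y_{\le j}$. If we also condition on $X$ and $\sigma$, that density is $L_{\sigma(j+1)}$. Hence $\ell_j$ is a mixture of members of $\mathbb L$ and belongs to $\mathbb L$.

Put $e_j=\mathrm E[\mathrm{KL}(\ell_j\|P_0)]\in[0,K]$. For $0\le j\le n-T$, exchangeability and the chain rule give

$$
\mathrm E\Big[\mathrm{KL}\big(\operatorname{law}(Y_{j+1},\dots,Y_{j+T}\mid Y_{\le j})\,\big\|\,\ell_j^{\otimes T}\big)\Big]=\sum_{t=0}^{u}(e_{j+t}-e_j).
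$$

For each $t$, telescoping gives $\sum_{j=0}^{n-T}(e_{j+t}-e_j)\le tK$. So for some $j$, the displayed quantity is at most

$$
\frac{KTu}{2(n-u)}\le\frac{4u^2K}{3n}.
$$

Pinsker's and Jensen's inequalities then give

$$
f(0)\le\mathrm E[F(\ell_j)]+u\sqrt{K/n}\le V+u\sqrt{K/n}.
$$

Together with (8), (12) and $2\pi+1<8$, this proves (6).

**Step 5: truncation.** Now allow $K=\infty$. Given the joint past, draw $(X_j,\tilde X_j)$ from the maximal coupling of $L_j$ and $L_j^M$. The law of $X$ is unchanged, and $\Pr\{X_j\ne\tilde X_j\}\le\tau(M)$. Hence

$$
\mathrm E[U_n(X)]\le\mathrm E[U_n(\tilde X)]+T\tau(M).
$$

By closure under mixtures, $\tilde X$ is admissible for $\mathbb L\cap\{L\le M\}$. This set has the form (1), its KL radius is at most $\log M$, and its value in (3) is at most $V$. Applying (6) to it proves (7). □

### A.3 Proof of Theorem 1

For $T=1$, use Lemma 1 and $W_n=V$. Under (S), use (7) and the bounds on $\tau$ in Section 2.1. For the finitely many small $n$ excluded by an estimate, we may take $\varepsilon_n=1$.

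It remains to treat $T\ge2$ when (S) fails. Then $b=\infty$, each $c_i=\lim_{t\to\infty}\phi_i(t)/t$ is finite, and convexity gives

$$
\phi_i(t+z)\le\phi_i(t)+c_iz\qquad(t,z\ge0). \tag{13}
$$

Let $\operatorname{dist}(\cdot)$ denote $L^1$ distance to $\mathbb L$. The next lemma says that mass carried by a small set can be moved anywhere with little loss of feasibility.

**Lemma 3.** *There is a function $\omega(M)$, depending only on the $\phi_i$ and $\eta_i$ and tending to zero as $M\to\infty$, with the following property. If $M>1$, $\ell$ is a density, $P_0(B)\le M^{-2}$, and $g\ge0$ is integrable, then*

$$
\operatorname{dist}(\ell\mathbb 1_{B^c}+g)\le\operatorname{dist}(\ell)+\Big|\int g-\int_B\ell\Big|+\omega(M).
$$

*Proof.* Take $L\in\mathbb L$. Put $B'=B\cap\{L>M\}$ and $e=\int_{B'}(L-1)\in[0,1]$. Let $g'\ge0$ have integral $e$ and be proportional to $g$, or be constant if $g=0$. Then

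$$
\tilde L=L\mathbb 1_{(B')^c}+\mathbb 1_{B'}+g'
$$

is a density, and $\tilde L\ge a$. On $B'$, convexity gives $\phi_i(L)\ge(L-1)\phi_i(M)/(M-1)$. With (13), this yields

$$
\int\phi_i(\tilde L)\le\eta_i+\delta_i,\qquad \delta_i=c_i-\frac{\phi_i(M)}{M-1}\ge0 .
$$

Each $\delta_i$ tends to zero as $M\to\infty$. Put $\theta=\max_i\delta_i/(\eta_i+\delta_i)$, with $\theta=0$ if $m=0$. Then $(1-\theta)\tilde L+\theta\in\mathbb L$, so $\operatorname{dist}(\tilde L)\le2\theta$.

Write $\tilde L=L\mathbb 1_{B^c}+g''+g'$. Here $0\le g''\le M\mathbb 1_B$, so $\int g''\le1/M$. Also, $e=\int_BL-\int g''$ and $\|g-g'\|=|\int g-e|$. Hence

$$
\|\ell\mathbb 1_{B^c}+g-\tilde L\|\le\|\ell-L\|+\Big|\int g-\int_B\ell\Big|+\frac2M .
$$

Take the infimum over $L$ and set $\omega(M)=2\theta+2/M$. □

The next lemma needs no entropy bound. We use conditioning where the density is moderate. Elsewhere we use the empirical measure, as in Diaconis and Freedman (1980). Put $\kappa=T2^{T-1}$.

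**Lemma 4.** *There are $\varepsilon_n\to0$, depending only on $T$ and $\omega$, with the following property. Let $Y_1,\dots,Y_n$ have a symmetric density, and let $\ell_j$ be the density of $Y_n$ given $Y_{\le j}$. Then*

$$
\mathrm E[H(Y_{\le T})]\le V+\varepsilon_n+\kappa\max_{0\le j<n}\mathrm E[\operatorname{dist}(\ell_j)].
$$

*Proof.* Fix $M>1$ and an integer $r$ with $T\le r\le n$.

*Choosing a block.* For almost every $x$, the sequence $\ell_j(x)$ is a martingale. So $h_j=\mathrm E\int\sqrt{\ell_j}\in[0,1]$ is nonincreasing. Some $j\le n-r$ therefore satisfies $h_j-h_{j+r-1}\le1/\lfloor n/r\rfloor$.

Let $\mathcal G$ be generated by $Y_{\le j}$, and put

$$
\ell=\ell_j,\quad \ell'=\ell_{j+r-1},\quad B=\{\ell>M^2\},\quad p=\int_B\ell,\quad Z_t=Y_{j+t}\ \ (t\le r).
$$

By Markov's inequality, $P_0(B)\le M^{-2}$. The martingale property gives

$$
\mathrm E\big[(\sqrt{\ell'}-\sqrt\ell)^2\mid\mathcal G\big]=2\sqrt\ell\,\big(\sqrt\ell-\mathrm E[\sqrt{\ell'}\mid\mathcal G]\big),
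$$

and the last factor is nonnegative. Integrate over $B^c$, then apply Cauchy–Schwarz with $\int(\sqrt{\ell'}+\sqrt\ell)^2\le4$. This gives

$$
\mathrm E\int_{B^c}|\ell'-\ell|\le\gamma:=\big(8M/\lfloor n/r\rfloor\big)^{1/2}.
$$

By exchangeability, the same bound holds with $\ell'$ replaced by the density of any $Z_t$ given $\mathcal G$ and the other $Z$'s.

*Replacing the points outside $B$.* Define random measures of mass at most two by

$$
\nu_t=\ell\mathbb 1_{B^c}P_0+\mathbb 1\{Z_t\in B\}\,\delta_{Z_t}.
$$

Let $\psi:\Xi\to[-1,1]$ be a random function determined by $\mathcal G$ and $(Z_{t'})_{t'\ne t}$. Conditioning on these variables gives

$$
\Big|\mathrm E\Big[\psi(Z_t)-\int\psi\,d\nu_t\Big]\Big|\le\gamma. \tag{14}
$$

Replace $\delta_{Z_t}$ by $\nu_t$ for $t=1,\dots,T$ in turn. By (14), each replacement costs at most $2^{T-1}\gamma$, so

$$
\mathrm E[H(Y_{\le T})]=\mathrm E[H(Z_{\le T})]\le\mathrm E\int H\,d\nu_1\cdots d\nu_T+\kappa\gamma. \tag{15}
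$$

Let $\hat p=r^{-1}\sum_t\mathbb 1\{Z_t\in B\}$. Apply (14) to the constant function $\psi=\mathbb 1\{Z_{t'}\in B\}-p$, where $t'\ne t$. This bounds each cross moment of the centered indicators by $\gamma$. Hence

$$
\mathrm E[(\hat p-p)^2]\le1/r+\gamma. \tag{16}
$$

*Removing the point masses.* Take refining finite partitions of $\Xi$ that generate its Borel sets. Define $\nu_t^N$ by replacing $\delta_{Z_t}$ with $P_0$ conditioned on the cell of $Z_t$ in the $N$th partition.

Given $\mathcal G$, the vector $Z$ has a density. Apply martingale convergence to each function obtained by integrating a subset of the arguments of $H$ against $\ell\mathbb 1_{B^c}$. It follows that, almost surely and boundedly,

$$
\int H\,d\nu_1^N\cdots d\nu_T^N\longrightarrow\int H\,d\nu_1\cdots d\nu_T .
$$

The average $\mu^N=r^{-1}\sum_t\nu^N_t$ has density $\ell\mathbb 1_{B^c}+g$, where $g\ge0$ and $\int g=\hat p$. Extend $F$ to such measures by the formula in (3). Expand the product, discard the nonnegative terms with repeated indices, and use exchangeability. This gives

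$$
\mathrm E[F(\mu^N)]\ge\mathrm E\int H\,d\nu_1^N\cdots d\nu^N_T-\kappa T/r .
$$

On nonnegative measures of mass at most two, $F$ is $\kappa$-Lipschitz. So Lemma 3 gives

$$
F(\mu^N)\le V+\kappa\big(\operatorname{dist}(\ell)+|\hat p-p|+\omega(M)\big).
$$

Let $N\to\infty$ and use (15) and (16):

$$
\mathrm E[H(Y_{\le T})]\le V+\kappa\Big(\mathrm E[\operatorname{dist}(\ell)]+\gamma+\frac Tr+\sqrt{\frac1r+\gamma}+\omega(M)\Big).
$$

With $r=M=\lceil n^{1/3}\rceil$, the last four terms in the parentheses tend to zero. □

We can now finish the proof. Let $q\in\mathbb Q$, and apply Lemma 4 to $\bar q=S_nq$.

On coordinates $1,\dots,j,n$, the marginal of $q$ has the form $p(y)L_y(x)$ with $L_y\in\mathbb L$, by closure under mixtures. The marginal of $\bar q$ is $\bar p(y)\ell_j(x\mid y)$. Marginalization contracts the $L^1$ norm, so

$$
\mathrm E[\operatorname{dist}(\ell_j)]\le\|\bar p\ell_j-pL\|+\|p-\bar p\|\le2\|q-S_nq\|.
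$$

Since $\int U_nq=\int H\bar q$, we conclude that for all $q\in\mathbb Q$,

$$
\min_{\|g\|_\infty\le2\kappa}\int(U_n+g-S_ng)\,q=\int U_nq-2\kappa\|q-S_nq\|\le V+\varepsilon_n .
$$

The ball of functions $g$ is convex and weak* compact, and $\mathbb Q$ is convex. The integral is affine in each variable, weak* continuous in $g$, and norm continuous in $q$. Sion's (1958) minimax theorem therefore gives one $g$ that works for all $q$. Then $G=U_n+g-S_ng$ satisfies $S_nG=U_n$ and $\bar R(G)\le V+\varepsilon_n$. The lower bound is Lemma 1. □

### A.4 Proof of Corollary 1

The tail condition gives $R(h)<\infty$. It also makes $L\mapsto\int fL$ continuous on $\mathbb L$ whenever $|f|$ is at most a multiple of $h$. Every function to which (5) applies $R$ is of this kind. Thus (5) is well defined, (8) still holds, and $W_n\ge V$.

Put $H^M=H\prod_t\mathbb 1\{h(x_t)\le M\}$, which is bounded. Then

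$$
|H-H^M|\le\sum_th(x_t)\mathbb 1\{h(x_t)>M\}\prod_{t'\ne t}h(x_{t'}).
$$

Evaluate the right side at any $T$ distinct coordinates of an admissible sequence, and condition backward in time. Its expectation is at most $TR(h)^{T-1}R(h\mathbb 1\{h>M\})$. Replacing $H$ by $H^M$ therefore changes $V$ and every $W_n$ by at most this amount. Apply Theorem 2 to $H^M$, and let $M\to\infty$. □

### A.5 Proof of Theorem 3

**Part (i).** We use the classical near-independence of binary inner products. Since $P_0$ is atomless, there is a Borel map $x\mapsto\hat x\in\mathbb F_2^d$ that sends $P_0$ to the uniform distribution. Put

$$
\chi(x,y)=(-1)^{\hat x\cdot\hat y},\qquad N=\binom T2,\qquad\theta=N^{-1/2},\qquad\delta=\min\{\theta,\sqrt{\eta/n}\},
$$

and define

$$
H(x)=\frac12+\frac12\sin\Big(\theta\sum_{t<t'}\chi(x_t,x_{t'})\Big).
$$

We first show that $V\to1/2$ as $d\to\infty$. Expand $H$ as a multilinear polynomial in its $N$ signs. The coefficients do not depend on $d$, and the constant term is $1/2$.

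Consider a nonconstant monomial, containing $\chi(x_1,x_2)$, say. With the other inputs fixed, it has the form $\chi(x_1,x_2)g_1(x_1)g_2(x_2)$ with $|g_1|,|g_2|\le1$. By orthogonality of characters, the kernel $\chi$ has operator norm $2^{-d/2}$ on $L^2(P_0)$. Since $\int(L^M)^2\le M$, Lemma 2 bounds the absolute expectation of the monomial by

$$
M2^{-d/2}+2T\tau(M),
$$

uniformly over $L\in\mathbb L$. Letting $d\to\infty$ and then $M\to\infty$ proves the claim.

Next consider the symmetric density

$$
q(x)\propto\mathbb 1\{\hat x_1,\dots,\hat x_n\text{ are linearly independent}\}\prod_{i<j}\big(1+\delta\chi(x_i,x_j)\big).
$$

Given the first $n-1$ coordinates, the conditional density $L$ of the last is proportional to $w(x)=\prod_{i<n}(1+\delta\chi(x_i,x))$, restricted to $\hat x\notin\operatorname{span}(\hat x_1,\dots,\hat x_{n-1})$.

Under $P_0$, the signs in $w$ are independent and uniform. So $\int w=1$ and $\int w^2=(1+\delta^2)^{n-1}$. The restriction removes mass at most $4^n2^{-d}$. By Jensen's inequality, for large $d$,

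$$
\int L\log L\le\log\int L^2\le(n-1)\delta^2-2\log(1-4^n2^{-d})\le\eta,
$$

because $(n-1)\delta^2<\eta$. Thus $q\in\mathbb Q$, and Lemma 1 gives $D_n\ge\int Hq$.

Under $P_0^n$, the probability of linear independence tends to one as $d\to\infty$. The monomial estimate with $L=1$ shows that the $\binom n2$ signs converge in law to independent uniform signs. Under $q$, they therefore converge to independent signs of mean $\delta$. Hence

$$
\liminf_{d\to\infty}(D_n-V)\ge\tfrac12\operatorname{Im}(\cos\theta+\mathrm i\,\delta\sin\theta)^N .
$$

The modulus of this power is at least $\cos^N\theta\ge1-N\theta^2/2=1/2$. Its argument satisfies

$$
\delta\sqrt N\le N\arctan(\delta\tan\theta)\le\frac{\tan\theta}{\theta}\le\tan1<\frac\pi2 .
$$

Since $\delta\sqrt N\le1$, the limit inferior is at least

$$
\frac{\sin1}{4}\,\delta\sqrt N\ge\frac{\sin1}{4\sqrt2}\min\big\{1,(T-1)\sqrt{\eta/n}\big\}.
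$$

The constant exceeds $1/7$, so a sufficiently large $d$ proves (i).

**Part (ii).** For a set $A$ with $P_0(A)=y\in(0,1)$, put $v^*(y)=R(\mathbb 1_A)$. Averaging $L$ over $A$ and over $A^c$ preserves feasibility, so this value depends only on $y$. It is nondecreasing because $P_0$ is atomless. Let $v_0=v^*(0+)$. We claim that $0<v_0<1$.

By (13), the density $1-e+e\mathbb 1_A/y$ is feasible for some $e>0$ independent of $y$. Hence $v_0>0$.

If $v_0=1$, there are feasible densities with values $e/y$ and $(1-e)/(1-y)$, where $y\to0$ and $e\to1$. Passing to the limit in the constraints gives $a=0$ and $\phi_i(0)+c_i\le\eta_i$ for all $i$. By (13), every density would then be feasible, contrary to assumption.

We can therefore choose $e\in(0,v_0)$ and $\delta\in(0,1/2)$ with

$$
\frac{e+e^2}2>v^*(2\delta)^2 .
$$

Let $x\mapsto\hat x\in[0,1]$ be a Borel map that sends $P_0$ to Lebesgue measure. List as $O_1,O_2,\dots$ all finite unions of open intervals with rational endpoints and total length at most $\delta$. Choose disjoint sets $C_1,C_2,\dots\subset\Xi$ of positive measure whose union $C$ has measure $\delta$. Define

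$$
H(x,z)=\sum_l\mathbb 1\{z\in C_l\}\,\mathbb 1\{x\in C\text{ or }\hat x\in O_l\}.
$$

This indicator vanishes unless $z\in C$. For each $z$, it is supported on a set of $x$ of measure at most $2\delta$. Hence $V\le v^*(2\delta)^2$.

Now build an admissible sequence. At step $j$, take the first $l$ for which $O_l$ contains $\hat X_1,\dots,\hat X_{j-1}$. Use a member of $\mathbb L$ that gives $C_l$ mass at least $e$; one exists because $v^*(P_0(C_l))\ge v_0>e$. For $i<j$,

$$
\mathrm E[H(X_i,X_j)]\ge e,\qquad \mathrm E[H(X_j,X_i)]\ge\Pr\{X_i\in C,\ X_j\in C\}\ge e^2 .
$$

By (8), $W_n\ge(e+e^2)/2>V$ for every $n\ge2$. □
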